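\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Limit Shape of Nearly-Isotonic Graph Fused Lasso\\ on a Growing Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nearly-isotonic graph fused lasso on an $m\times m$ bimonotone grid that grows with the sample size. On a fixed graph, the limit of this estimator over a constant region of the signal is a random vector. We show that on the growing grid, with a large nearly-isotonic penalty, the limit is not random. After normalisation by $\kappa(\log m)^{3/4}$ times the parametric rate, with an identified constant $\kappa$, the error converges to a deterministic surface that solves a variational problem. For a constant signal and no fusion penalty, and in particular for bivariate isotonic regression, the surface is
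\[
\frac{x+y-1}{2\sqrt{x(1-x)\,y(1-y)}}.
\]
We also compute the surface for every fusion penalty. It vanishes at a sharp threshold, above which a Gaussian limit at the parametric rate is restored.
\end{abstract}

\section{Introduction}

Images, intensity plots and two-way tables are signals on a grid, and they are often expected to increase, at least approximately, along both axes. Their resolution is rarely fixed, since a larger sample is binned more finely. This paper describes what order-restricted smoothing does to the noise in that situation.

Let $\I=\{1,\dots,m\}^2$ and $s=m^2$. Let $E$ consist of the directed edges $(\bm i,\bm j)$ in $\I$ with $\bm j-\bm i\in\{(1,0),(0,1)\}$. A vector $\bm\beta\in\mathbb R^{\I}$ is bimonotone if $\beta_{\bm i}\le\beta_{\bm j}$ on every edge (Beran and D\"umbgen, 2010). Given a base estimator $\hat{\bm\beta}_n$ of a signal $\mathring{\bm\beta}_n$, the nearly-isotonic graph fused lasso is
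\begin{equation}\label{est}
\hat{\bm\beta}^*_n=\underset{\bm\beta}{\arg\min}\ \frac12\|\hat{\bm\beta}_n-\bm\beta\|_2^2
+\lambda_n^F\sum_{(\bm i,\bm j)\in E}|\beta_{\bm i}-\beta_{\bm j}|
+\lambda_n^{NI}\sum_{(\bm i,\bm j)\in E}(\beta_{\bm i}-\beta_{\bm j})_+ .
\end{equation}
We allow $\lambda_n^{NI}=\infty$, which means that $\bm\beta$ is constrained to be bimonotone.

For $\lambda^F_n=0$ this is nearly-isotonic regression (Tibshirani et al., 2011; Minami, 2020). If also $\lambda_n^{NI}=\infty$, it is isotonic regression (Robertson et al., 1988). For $\lambda_n^{NI}=0$ it is total variation denoising (Rudin et al., 1992), for which error bounds on grids are given by H\"utter and Rigollet (2016) and Zhang (2026). The combination is due to Pastukhov (2022).

For a fixed graph, Pastukhov (2025) showed that \eqref{est} preserves the sum and the range of the base estimator. He also derived its limit, which is a penalised fit to the limit of the base estimator. Without fusion, the fit splits over the constant regions of an isotonic signal, as it does for isotonic regression (Jankowski and Wellner, 2009; Anevski and Pastukhov, 2018). He left open the case where the graph grows with the sample size.

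On a growing chain the picture is similar. Over a flat region, monotone estimators converge at the parametric rate to a functional of Brownian motion (Carolan and Dykstra, 1999). On a growing grid, published bounds place the risk of isotonic regression at a constant signal between $\log^2 s$ and $\log^8s$ times the parametric risk (Chatterjee et al., 2018; Han et al., 2019). Han and Zhang (2020) obtained random limits for a different procedure, the max-min block estimator.

We show that the least squares estimator behaves differently in two dimensions. Suppose that a constant signal $c$ is observed once at each of the $n=m^2$ nodes, with independent $N(0,\sigma^2)$ errors. A special case of our results is that isotonic regression satisfies, for every $(x,y)\in(0,1)^2$,
\begin{equation}\label{w0}
\frac{\sqrt n}{\sigma\kappa(\log m)^{3/4}}\Big(\hat\beta^*_{n,(\lceil mx\rceil,\lceil my\rceil)}-c\Big)\ \stackrel{P}{\to}\ w_0(x,y):=\frac{x+y-1}{2\sqrt{x(1-x)\,y(1-y)}}.
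\end{equation}
Thus pure noise produces a spurious trend whose leading term is the same in every sample.

The exponent $3/4$ comes from the supremum of the noise over lower sets. Its order is known from up-right matching (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). We derive its exact asymptotics from a theorem of Otto et al.\ (2025) on curves in a Brownian potential. The idea of linearising a geometric problem to their model, scale by scale, is taken from Cheng et al.\ (2026), who treated an isoperimetric ratio. The length functional $\int\sqrt{|dx\,dy|}$ in our limit also governs longest increasing subsequences (Deuschel and Zeitouni, 1995), because of the same scaling symmetry.

\section{Statement of the problem}

Throughout, $m=m_n\to\infty$, and $C$ denotes a constant that may change from line to line.

We first define $\kappa$. Let $N$ be a power of two, and let $W_1,W_2,\dots$ be independent two-sided Brownian motions. For $g:\{0,\dots,N\}\to\mathbb R$ with $g(0)=g(N)=0$, put $\nabla g(j)=g(j)-g(j-1)$ and
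\[
\mathcal D(g)=\frac12\sum_{j=1}^N(\nabla g(j))^2,\qquad W(g)=\sum_{j=1}^{N-1}W_j(g(j)).
\]
By Theorem 2 of Otto et al.\ (2025), there is $\alpha\in(0,\infty)$ such that, as $N\to\infty$,
\begin{equation}\label{opw}
\E\sup_g\{W(g)-\mathcal D(g)\}\sim\alpha N\log N,\qquad
\E\sup_{\mathcal D(g)\le N}W(g)\sim\kappa N(\log N)^{3/4},
\end{equation}
where $\kappa=4(\alpha/3)^{3/4}$. We write $b=b_m=\kappa(\log m)^{3/4}$.

For $S\subset\I$ and $\bm x\in\mathbb R^\I$, let $\bm x(S)=\sum_{\bm i\in S}x_{\bm i}$. We use three measures of the boundary of $S$:
\begin{itemize}
\item $\cut(S)$ is the number of edges in $E$ with exactly one end in $S$;
\item $\viol(S)$ is the number of $(\bm i,\bm j)\in E$ with $\bm i\notin S$ and $\bm j\in S$;
\item $\per(S)$ is the number of edges of $\mathbb Z^2$ with exactly one end in $S$.
\end{itemize}
We call $S$ a lower set if $\viol(S)=0$. We also put $\|\bm x\|_*=\max_{S\ne\emptyset}|\bm x(S)|/\per(S)$.

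Identify each node $\bm i$ with a cell of side $1/m$ in $[0,1]^2$, with centre $z_{\bm i}$. Let $\sigma_n$ be the noise level of one coordinate of the base estimator, and set
\[
\bm\xi=\frac{\hat{\bm\beta}_n-\mathring{\bm\beta}_n}{\sigma_n},\qquad
\rho_n=\frac{\sigma_nb}{m},\qquad
\lambda_n=\frac{\lambda_n^F}{\sigma_nb},\qquad
\omega_n=\frac{\lambda_n^{NI}}{\sigma_nb}.
\]
The parametric rate is $\sigma_n/m$. We assume the following.
\begin{itemize}
\item[(A1)] There is a coupling of $\bm\xi$ with a vector $\bm\psi$ of independent $N(0,1)$ variables such that $\|\bm\xi-\bm\psi\|_*=o_P(b)$.
\item[(A2)] $\lambda_n\to\lambda\in[0,\infty)$ and $\omega_n\to\infty$.
\item[(A3)] $\rho_n\to0$ and $\mathring\beta_{n,\bm i}=f(z_{\bm i})+\rho_nh_{n,\bm i}$. Here $f:[0,1]^2\to\mathbb R$ is non-decreasing in each variable, and $\max_{\bm i}|h_{n,\bm i}-h(z_{\bm i})|\to0$ for a continuous function $h$, not necessarily monotone.
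\end{itemize}
Condition (A1) takes the place of convergence in distribution of the base estimator. Proposition \ref{examples} verifies it in growing versions of the two examples of Pastukhov (2025).

The first example is regression. We have $r=r_n\ge1$ observations at each node, so $n=rs$. The errors are i.i.d.\ from a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$, and $\hat{\bm\beta}_n$ is the vector of node averages. Then $\sigma_n=\sigma/\sqrt r$ and $\rho_n=\sigma b/\sqrt n$.

The second example is a histogram. We observe $n\ge s\log m$ independent draws from a probability mass function $\bm p_n$ on $\I$, with empirical estimator $\hat{\bm p}_n$. We take $\hat{\bm\beta}_n=s\hat{\bm p}_n$ and assume that $\mathring{\bm\beta}_n=s\bm p_n$ satisfies (A3) with $f\equiv1$. Then $\sigma_n=\sqrt{s/n}$ and $\rho_n=b/\sqrt n$.

Fix a value $c$ for which the constant region $\Omega=\{f=c\}$ has positive area. Our aim is to find the limit on $\Omega$ of
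\[
w_n(z)=(\hat\beta^*_{n,\bm i}-c)/\rho_n,\qquad z\text{ in cell }\bm i.
\]

We describe the limit by its level curves. Let $\Gamma$ be the set of $1$-Lipschitz functions $\gamma$ on $[-1,1]$ with $\gamma(\pm1)=0$. It is compact in the uniform norm. The set
\[
L_\gamma=\{(x,y)\in[0,1]^2:\ x+y-1\le\gamma(x-y)\}
\]
is the region below a monotone curve from $(0,1)$ to $(1,0)$, and its area is $|L_\gamma|=\frac12+\frac12\int\gamma$. Every lower subset of the square equals a unique $L_\gamma$, apart from points on the curve. Define
\[
\ell(\gamma)=\frac12\int_{-1}^1\sqrt{1-\gamma'(u)^2}\,du,\qquad
P(\gamma)=\big|\{u:\ |\gamma(u)|<1-|u|\}\big|.
\]
In the original coordinates, $\ell(\gamma)=\int\sqrt{|dx\,dy|}$. The set defining $P(\gamma)$ is an interval. It corresponds to the arc of the curve inside the open square, and $P(\gamma)$ is the width plus the height of this arc. A lower set $L\subset\I$ with curve $\gamma$ has $\cut(L)=mP(\gamma)$.

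Let $\gamma^-$ and $\gamma^+$ be the curves of $\{f<c\}$ and $\{f\le c\}$. Our last assumption says that they share only horizontal and vertical pieces.
\begin{itemize}
\item[(A4)] $|(\gamma^-)'|=1$ almost everywhere on $\{\gamma^-=\gamma^+\}$.
\end{itemize}
This holds if $f$ is constant, if $f$ is constant on the rectangles of a finite partition, or if $\Omega$ is a band of any shape whose two sides do not meet inside the square. The level curves of the limit will maximise
\begin{equation}\label{J}
J_t(\gamma)=\ell(\gamma)-\lambda P(\gamma)+\int_{L_\gamma}(t-h)
\qquad\text{over}\qquad\Gamma_c=\{\gamma\in\Gamma:\gamma^-\le\gamma\le\gamma^+\}.
\end{equation}

\section{Asymptotic shape of the estimator}

We use Gaussian concentration in the following form. If $Y$ is a maximum of centred jointly Gaussian variables with variances at most $v$, then $Y-\E Y$ is sub-Gaussian with variance proxy $v$. For $M$ such maxima, therefore,
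\begin{equation}\label{conc}
\E\max_{l\le M}|Y_l-\E Y_l|\le\sqrt{2v\log(2M)}.
\end{equation}

We also use a theorem of Ding and Wirth (2023). For independent $N(0,1)$ variables on $\mathbb Z^2$, the expected maximum of $\bm\psi(A)/\per(A)$ over connected sets $A\subset[-m,m]^2$ containing the origin is $O((\log m)^{3/4})$. These ratios have variance at most $1/16$. Apply concentration, take a union over the sign and over the $m^2$ choices of origin, and split a general set into components. This gives
\begin{equation}\label{dw}
\E\|\bm\psi\|_*\le Cb,\qquad \mathbb P(\|\bm\psi\|_*\le Cb)\to1.
\end{equation}

Our first result determines how much noise a lower set can collect. Let $\mu(a_1,a_2)=\E\max_L\bm\psi(L)$, where $L$ ranges over the lower sets of an $a_1\times a_2$ grid.

\begin{theorem}\label{const}
As $a=\min(a_1,a_2)\to\infty$,
\[
\mu(a_1,a_2)\sim\kappa\sqrt{a_1a_2}\,(\log a)^{3/4}.
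\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{const}.}
Let $Z$ be white noise on the plane. Consider the regions of $[0,1]^2$ below non-increasing functions that are constant on each of $a$ columns of equal width. Let $\nu_a$ be the expected supremum of $Z$ over these regions.

With $a_1$ columns and heights restricted to multiples of $1/a_2$, the expected supremum is $\mu(a_1,a_2)/\sqrt{a_1a_2}$. Rounding a height changes the noise in its column by at most the largest oscillation of a Brownian motion over $a_2$ intervals. This has mean at most $C\sqrt{\log(2a_2)/(a_1a_2)}$. Since $\mu$ is symmetric, for $a_1\le a_2$ we obtain
\begin{equation}\label{nu}
\nu_{a_1}-C\sqrt{\log(2a_1)}\le\frac{\mu(a_1,a_2)}{\sqrt{a_1a_2}}\le\min(\nu_{a_1},\nu_{a_2}).
\end{equation}
It is therefore enough to prove $\nu_a\sim\kappa(\log a)^{3/4}$. By \eqref{nu}, $\nu_a$ is increasing up to an error $O(\sqrt{\log a})$.

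First, we prove the lower bound. Fix $\eta\in(0,\kappa)$ and a large power of two $N$. Put $H=1+\sqrt{\log N}$, and let $G$ be the set of integer-valued $g$ with $g(0)=g(N)=0$ and $\mathcal D(g)\le NH^2$. For $g\in G$,
\[
\max|g|\le\tfrac12\textstyle\sum_j|\nabla g(j)|\le NH,
\]
so $\log|G|\le CN\log N$.

By \eqref{opw} and Brownian scaling, the supremum of $W$ over real $g$ with $\mathcal D(g)\le N\log N$ has mean $(\kappa+o(1))N\log N$. Rounding such a $g$ down gives an element of $G$. The largest resulting change in $W$ has mean $O(N\sqrt{\log N})$, by the same oscillation bound.

Let $\widetilde W(g)$ be the signed white noise between the axis and the linear interpolation of $g$. Realise $W(g)$ in the same way, using the step function equal to $g(j)$ on $(j-1,j]$. Then $\widetilde W(g)-W(g)$ has variance at most $NH$ for $g\in G$. By \eqref{conc}, its maximum absolute value over $G$ has mean $O(N(\log N)^{3/4})$. Hence, for large $N$,
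\begin{equation}\label{gain}
\E\max_{g\in G}\widetilde W(g)\ge(\kappa-\eta/2)N\log N.
\end{equation}

Put $\varepsilon_k=\{(1+\eta)k\log N\}^{-1/2}$, and take $k_0$ large depending on $N$ and $\eta$. For $k\ge k_0$ we construct a finite family $\mathcal F_k$ of non-increasing functions $[0,1]\to[0,1]$. Each is constant on $N^k$ equal columns and lies within $3H\varepsilon_k$ of $1-x$. The family $\mathcal F_{k_0}$ consists of one regular staircase.

Given $\mathcal F_k$ and $g\in G$, put
\[
y_j=1-\frac{j-\varepsilon_kg(j)}N,\qquad B_j=\Big[\frac{j-1}N,\frac jN\Big]\times[y_j,y_{j-1}].
\]
The height of $B_j$ is $(1-\varepsilon_k\nabla g(j))/N\in(0,2/N)$. Place in each $B_j$ a rescaled copy of any member of $\mathcal F_k$, and let $\mathcal F_{k+1}$ consist of all functions obtained in this way. They lie within $H\varepsilon_k(1+6/N)\le3H\varepsilon_{k+1}$ of $1-x$, as required.

Let $v_k\in[0,\nu_{N^k}]$ be the expected maximum of $Z$ over the regions below members of $\mathcal F_k$. Let $\Lambda_g$ be the region below the polygon through the points $(j/N,y_j)$. For fixed $g$, write the maximum over the choices in the boxes as $Z(\Lambda_g)+Y(g)$. Then $Y(g)$ is a maximum of centred Gaussian variables with variances at most $3H\varepsilon_k\sum_j|B_j|=3H\varepsilon_k/N$. By the scaling of white noise and $\sum_j\nabla g(j)=0$,
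\[
\E Y(g)=\frac{v_k}N\sum_j\sqrt{1-\varepsilon_k\nabla g(j)}
\ge v_k\Big(1-\frac{\varepsilon_k^2H^2}4-O_N(\varepsilon_k^3)\Big)\ge v_k\Big(1-\frac1{4k}\Big).
\]
By \eqref{conc}, $\E\max_g|Y(g)-\E Y(g)|\le C\sqrt{\varepsilon_k}(\log N)^{3/4}$. After a shear and a rescaling, the process $Z(\Lambda_g)-Z(\Lambda_0)$ has the law of $\sqrt{\varepsilon_k}\,\widetilde W(g)/N$. Together with \eqref{gain}, these facts give, for $N$ large,
\[
v_{k+1}\ge\Big(1-\frac1{4k}\Big)v_k+Ak^{-1/4},\qquad A=\frac{\kappa-\eta}{(1+\eta)^{1/4}}(\log N)^{3/4}.
\]
The sequence $Ak^{3/4}$ satisfies the reverse inequality, by concavity. Thus $(Ak^{3/4}-v_k)_+$ is non-increasing, and $\nu_{N^k}\ge Ak^{3/4}-O(1)$. Using \eqref{nu} between powers of $N$ and letting $\eta\to0$, we get $\liminf\nu_a/(\log a)^{3/4}\ge\kappa$.

Second, we prove the upper bound. Let $K=\limsup\nu_a/(\log a)^{3/4}$. This is finite by \eqref{dw} and \eqref{nu}, because lower sets of $\I$ have perimeter at most $4m$.

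Take $m=dN$ and use cells of side one. The boundary of a lower set $L$ is a path of $2m$ steps from $(0,m)$ to $(m,0)$. Write its position after $2dj$ steps as $(dj+dg(j),\,m-dj+dg(j))$. Then $g(0)=g(N)=0$ and $|\nabla g|\le1$, and there are at most $(2d+1)^N$ possible $g$. The $j$th piece of the path spans a box with sides $d(1\pm\nabla g(j))$.

Consider the strip $2d(j-1)<x-y+m\le2dj$. The signed noise in this strip between the lines $x+y=m$ and $x+y=m+2dg(j)$ equals $\sqrt2\,d\,W_j(g(j))$, with independent two-sided Brownian motions $W_j$. Within the strip, $x+y$ differs from $m+2dg(j)$ by at most $2d$ along the path. So, with $\Lambda$ the lower triangular half of the square, the maximum of $Z(L)$ for fixed $g$ is
\[
Z(\Lambda)+\sqrt2\,d\,W(g)+Y(g),
\]
where now $Y(g)$ is a maximum of centred Gaussian variables with variances at most $2md$.

Fix $K'>K$ and put $\bar\nu=K'(\log d)^{3/4}$. For large $d$, \eqref{nu} gives
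\[
\E Y(g)=\sum_j\mu\big(d(1+\nabla g(j)),d(1-\nabla g(j))\big)
\le\bar\nu d\sum_j\sqrt{1-(\nabla g(j))^2}\le\bar\nu d\,(N-\mathcal D(g)).
\]
By Brownian scaling, the supremum of $\sqrt2W-\bar\nu\mathcal D$ over real $g$ has the law of $(4/\bar\nu)^{1/3}\sup(W-\mathcal D)$. Also $4^{1/3}\alpha=\frac34\kappa^{4/3}$. Therefore \eqref{opw} and \eqref{conc} yield, as $d,N\to\infty$,
\[
\frac{\mu(m,m)}m\le\bar\nu+\Big(\frac34+o(1)\Big)\kappa^{4/3}\bar\nu^{-1/3}\log N+C\sqrt{\log m}.
\]
Fix $\delta\in(0,1)$. Given $a$, let $N$ be a power of two in $[a^\delta,2a^\delta]$, and let $d=\lceil a/N\rceil$. Using \eqref{nu}, let $a\to\infty$ and then $K'\downarrow K$. We obtain
\[
K\le K(1-\delta)^{3/4}+\tfrac34\kappa^{4/3}K^{-1/3}\delta(1-\delta)^{-1/4}.
\]
Subtracting $K$, dividing by $\delta$ and letting $\delta\to0$ gives $K\le\kappa$. \eop

Next, we express the estimator through its level sets. The following fact is standard, cf.\ Chambolle (2005).

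\begin{lemma}\label{level}
For every $t$, the set $\{\bm i:\hat\beta^*_{n,\bm i}\le t\}$ minimises
\[
\sum_{\bm i\in S}(\hat\beta_{n,\bm i}-t)+\lambda_n^F\cut(S)+\lambda_n^{NI}\viol(S)
\]
over $S\subset\I$. The minimum is $-\sum_{\bm i}(t-\hat\beta^*_{n,\bm i})_+$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{level}.}
Let $(D\bm\beta)_e=\beta_{\bm i}-\beta_{\bm j}$ for $e=(\bm i,\bm j)$. The optimality conditions give $\hat{\bm\beta}_n-\hat{\bm\beta}_n^*=D^T\bm\zeta$ with $\zeta_e\in[-\lambda_n^F,\lambda_n^F+\lambda_n^{NI}]$. Moreover, $\zeta_e$ is the upper endpoint if $(D\hat{\bm\beta}^*_n)_e>0$ and the lower endpoint if $(D\hat{\bm\beta}^*_n)_e<0$. Hence
\[
(\hat{\bm\beta}_n-\hat{\bm\beta}_n^*)(S)+\lambda_n^F\cut(S)+\lambda_n^{NI}\viol(S)\ge0,
\]
with equality for the stated set. That set also minimises $\sum_{\bm i\in S}(\hat\beta^*_{n,\bm i}-t)$. \eop

For finite $\lambda_n^{NI}$ these sets need not be lower sets. We will repair them by sorting, with the help of two elementary bounds:
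\begin{equation}\label{iso}
\cut(S)\le2m+2\viol(S),\qquad\text{and}\qquad 4\sqrt{|S|}\le\per(S)\le9\cut(S)\ \text{ if }|S|\le s/2.
\end{equation}
The first holds because entries into $S$ and exits from $S$ alternate along each row and column. The bound $4\sqrt{|S|}\le\per(S)$ is the lattice isoperimetric inequality. The last bound is clear if $\cut(S)\ge m/2$. Otherwise, more than half of the rows and more than half of the columns contain no cut edge. They cross each other and cover more than half of $\I$, so they all lie outside $S$. Every row or column meeting $S$ then contains a cut edge, and $\per(S)\le3\cut(S)$.

Given $S$, form $S'$ by moving its elements to the bottom of each column. Then form $S^*$ by moving the elements of $S'$ to the left of each row.

\begin{lemma}\label{sort}
The set $S^*$ is a lower set with
\[
|S^*|=|S|,\qquad\cut(S^*)\le\cut(S),\qquad|S\triangle S^*|\le2m\viol(S),
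\]
and $\bm x(S^*)\le\bm x(S)$ for every bimonotone $\bm x$. Under (A1), for every $\delta>0$ there is $C_\delta$ such that, with probability tending to one,
\[
|\bm\xi(S)-\bm\xi(S^*)|\le b\,\{\delta\cut(S)+C_\delta\viol(S)\}\qquad\text{for all }S\subset\I.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{sort}.}
Sorting the columns increases neither $\cut$ nor $\viol$. Within a column this is clear. For adjacent columns with contents $U$ and $V$, it follows from $\big||U|-|V|\big|\le|U\triangle V|$ and $(|V|-|U|)_+\le|V\setminus U|$. A column changes only if it contains a violating edge. The same holds for rows, and the row counts of $S'$ are non-increasing. This proves the deterministic assertions.

Let $\per_1$ and $\per_2$ count the horizontal and vertical edges in $\per$. Fix an integer $k$. Split each cell into $k$ cells placed side by side, and write $\psi_{\bm i}$ as $k^{-1/2}$ times a sum of $k$ independent $N(0,1)$ variables. Applying \eqref{dw} to the refined grid shows that, with probability tending to one,
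\begin{equation}\label{aniso}
|\bm\psi(A)|\le Cb\,\{k^{-1/2}\per_1(A)+k^{1/2}\per_2(A)\}\qquad\text{for all }A\subset\I,
\end{equation}
where $C$ does not depend on $k$.

Let $A$ be $S\setminus S'$ or $S'\setminus S$. In a column with $l\ge1$ violating edges, $A$ consists of at most $l+1$ runs, and in the other columns it is empty. Hence $\per_2(A)\le4\viol(S)$. Also, $\per(A)$ is at most $\per(S)+\per(S')$, and at most the same sum for the complements in $\I$. By \eqref{iso}, $\per(A)\le18\cut(S)$.

Now \eqref{aniso} with $k$ large, together with (A1), gives the required bound for $\bm\xi(S)-\bm\xi(S')$. The step from $S'$ to $S^*$ is the same with the axes exchanged. \eop

\begin{lemma}\label{limit}
The problem \eqref{J} has a maximiser $\gamma_t$ for every $t$. It is unique for all but countably many $t$, and $\gamma_t\le\gamma_{t'}$ for $t<t'$. The function
\[
w(z)=\inf\{t:\ z\in L_{\gamma_t}\}
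\]
is finite almost everywhere on $\Omega$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{limit}.}
Divide $[-1,1]$ into $K$ equal intervals and put
\[
\ell_K(\gamma)=\frac12\sum_j\sqrt{(\Delta_ju)^2-(\Delta_j\gamma)^2}.
\]
Each term is the square root of the area of the box spanned by the corresponding arc. By Jensen's inequality, $\ell_K\ge\ell$. The interval averages of $\gamma'$ converge in $L^1$, so $\ell_K(\gamma)\to\ell(\gamma)$. Hence $\ell=\inf_K\ell_K$ is upper semicontinuous. By Fatou's lemma, $P$ is lower semicontinuous. So maximisers exist.

The functional $J_t$ is an integral of a function of $(u,\gamma,\gamma')$. Hence, for $t<t'$,
\[
J_t(\gamma\wedge\tilde\gamma)+J_{t'}(\gamma\vee\tilde\gamma)=J_t(\gamma)+J_{t'}(\tilde\gamma)+(t'-t)\,|L_\gamma\setminus L_{\tilde\gamma}|.
\]
Thus every maximiser at $t$ lies below every maximiser at $t'$. Two distinct maximisers at $t$ force a jump of the monotone function $t\mapsto|L_{\gamma_t}|$, which happens for at most countably many $t$. Finally, $J_t(\gamma)-t|L_\gamma|$ is bounded, so $\gamma_t\to\gamma^\pm$ as $t\to\pm\infty$. \eop

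We can now state the main result.

\begin{theorem}\label{main}
Assume (A1)--(A4), and let $w$ be the deterministic function of Lemma \ref{limit}. For every $\varepsilon>0$,
\[
\big|\{z\in\Omega:\ |w_n(z)-w(z)|>\varepsilon\}\big|\ \stackrel{P}{\to}\ 0.
\]
If $\lambda_n^{NI}=\infty$, then also $w_n(z)\to w(z)$ in probability at every interior point of $\Omega$ where $w$ is continuous.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}.}
For a rectangle $B\subset\I$, let $T(B)$ be the maximum of $-\bm\psi(L)$ over the lower sets $L$ of $B$. There are at most $m^4$ rectangles, and $\sqrt{\log m}=o(b)$. Hence Theorem \ref{const}, \eqref{nu} and concentration give, uniformly in $B$,
\begin{equation}\label{box}
|\bm\psi(B)|\le o_P(b)\sqrt{|B|},\qquad
b\sqrt{|B|}-o_P(mb)\le T(B)\le(1+o_P(1))\,b\sqrt{|B|}.
\end{equation}
When a side of $B$ is shorter than $m/\log m$, the lower bound follows from $T(B)\ge0$.

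Fix $t$ for which $\gamma_t$ is unique. Divide the criterion of Lemma \ref{level} at level $c+\rho_nt$ by $-\rho_nm^2$. We see that $S_n=\{\bm i:w_n(z_{\bm i})\le t\}$ maximises
\[
J^n(S)=-\frac{\bm\xi(S)}{mb}-\lambda_n\frac{\cut(S)}m-\omega_n\frac{\viol(S)}m+\frac1{m^2}\sum_{\bm i\in S}(t-h_{n,\bm i})-F_n(S),
\]
where
\[
F_n(S)=\frac1{\rho_nm^2}\Big\{\sum_{\bm i\in S}(f(z_{\bm i})-c)_++\sum_{\bm i\notin S}(c-f(z_{\bm i}))_+\Big\}.
\]
By (A1), replacing $\bm\xi$ by $\bm\psi$ changes $J^n$ by $o_P(1)$, uniformly over lower sets.

First, we reduce the problem to lower sets. By Lemma \ref{sort}, $F_n(S_n^*)\le F_n(S_n)$. With \eqref{iso}, the same lemma shows that, with probability tending to one,
\[
0\ge J^n(S_n^*)-J^n(S_n)\ge-2\delta+(\omega_n-C_\delta-2\delta-C)\frac{\viol(S_n)}m .
\]
Since $\omega_n\to\infty$ and $\delta$ is arbitrary,
\begin{equation}\label{reduce}
|S_n\triangle S_n^*|=o_P(m^2),\qquad J^n(S_n^*)\ge\max J^n-o_P(1).
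\end{equation}

Second, we show that
\begin{equation}\label{recover}
\max J^n\ge J_t(\gamma_t)-o_P(1).
\end{equation}
We begin by moving $\gamma_t$ away from the sides of $\Omega$. Let $U$ be the interval defining $P(\gamma_t)$. Let $\underline\gamma$ and $\overline\gamma$ be the least and greatest elements of $\Gamma_c$ that agree with $\gamma_t$ outside $U$. Then $\underline\gamma$ is the maximum of $\gamma^-$ and a function with slopes $\pm1$, and $\overline\gamma$ is the minimum of $\gamma^+$ and such a function. Put
\[
\gamma=(1-2\varepsilon)\gamma_t+\varepsilon\underline\gamma+\varepsilon\overline\gamma .
\]
Where $\underline\gamma<\overline\gamma$, we have $\gamma^-<\gamma<\gamma^+$. Where $\underline\gamma=\overline\gamma$, we have $|\gamma'|=1$ almost everywhere, by (A4). So the whole of $\ell(\gamma)$ comes from the open set $O=\{\gamma^-<\gamma<\gamma^+\}$. Moreover, $P(\gamma)\le P(\gamma_t)$ and $\ell$ is concave, so $J_t(\gamma)\ge J_t(\gamma_t)-C\varepsilon$.

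Define the deterministic lower set
\[
M_n=\{\bm i:\ z_{\bm i}\in L_\gamma\ \text{ or }\ f(z_{\bm i})<c\}\setminus\{\bm i:\ f(z_{\bm i})>c\}.
\]
It satisfies $F_n(M_n)=0$. It contains all nodes whose centres lie strictly below $\gamma$, and none whose centres lie strictly above. Hence its curve converges to $\gamma$. Counting the rows and columns that it splits gives $\cut(M_n)\le mP(\gamma)+2$.

Choose finitely many disjoint closed intervals in $O$ that carry all but $\varepsilon$ of $\ell(\gamma)$. Take them so short that the boxes spanned by the corresponding arcs have total area less than $\varepsilon$ and lie strictly between $\gamma^-$ and $\gamma^+$. Round their endpoints to multiples of $1/m$, and let $B_j\subset\I$ be the boxes spanned by the corresponding arcs of the boundary of $M_n$.

Replace each $M_n\cap B_j$ by a set attaining $T(B_j)$. For large $n$, the result is a lower set $M_n'$ with $F_n(M_n')=0$ and $\cut(M_n')=\cut(M_n)$. The noise in the deterministic set $M_n\setminus\bigcup_jB_j$ is $O_P(m)$. So \eqref{box} and Jensen's inequality give
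\[
-\frac{\bm\psi(M_n')}{mb}\ge\sum_j\frac{\sqrt{|B_j|}}m-o_P(1)\ge\ell(\gamma)-\varepsilon-o_P(1).
\]
Thus $J^n(M_n')\ge J_t(\gamma_t)-C\varepsilon-o_P(1)$, which proves \eqref{recover}.

Third, we identify the limit. Put all the samples on one probability space. Every subsequence has a further subsequence along which the $o_P$ statements in (A1), \eqref{box}, \eqref{reduce} and \eqref{recover} hold almost surely. Fix such a realisation. By compactness, pass to a further subsequence along which the curves of $S_n^*$ converge to some $\tilde\gamma\in\Gamma$.

Cut the boundary path of $S_n^*$ into $K$ pieces whose lengths differ by at most one step. They span boxes $B_1,\dots,B_K$, and $S_n^*\setminus\bigcup_jB_j$ is a disjoint union of at most $K$ rectangles, one below each box. By \eqref{box},
\[
\limsup\frac{-\bm\psi(S_n^*)}{mb}\le\lim\sum_{j=1}^K\frac{\sqrt{|B_j|}}m=\ell_K(\tilde\gamma).
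\]
Let $K\to\infty$ and use the lower semicontinuity of $P$. This gives
\[
\limsup\{J^n(S_n^*)+F_n(S_n^*)\}\le J_t(\tilde\gamma).
\]
By \eqref{reduce} and \eqref{recover}, $J_t(\tilde\gamma)\ge J_t(\gamma_t)$ and $F_n(S_n^*)$ is bounded. Since $\rho_n\to0$ and $f$ is Riemann integrable,
\[
\int_{L_{\tilde\gamma}}(f-c)_++\int_{[0,1]^2\setminus L_{\tilde\gamma}}(c-f)_+=0.
\]
Hence $\tilde\gamma\in\Gamma_c$, and uniqueness gives $\tilde\gamma=\gamma_t$.

It follows that the area of $\{w_n\le t\}\triangle L_{\gamma_t}$ tends to zero in probability. For all but countably many $t$, the sets $L_{\gamma_t}$ and $\{w\le t\}$ agree on $\Omega$ up to a null set. Since $w$ is finite almost everywhere on $\Omega$, using a fine finite grid of such $t$ proves the first assertion.

If $\lambda_n^{NI}=\infty$, then $w_n$ is monotone. So $w_n(z)$ lies between its values on small squares to the south-west and north-east of $z$. This proves the second assertion. \eop

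To compare Theorem \ref{main} with the limit on a fixed graph, take $f$ constant. Formally, by the coarea formula, $w$ minimises
\[
V(w)=\int(w-h)^2+2\lambda\int(\partial_xw+\partial_yw)-2\int\sqrt{\partial_xw\,\partial_yw}
\]
over bimonotone functions. The last term, which is deterministic, has replaced the random term $-2\bm\psi^T\bm w$ of Pastukhov (2025). We defined $w$ by level curves because these integrals can diverge. By the arithmetic--geometric mean inequality, fusion outweighs the noise term in every direction exactly when $\lambda\ge1/2$. The next theorem makes this precise.

\begin{theorem}\label{shape}
Assume (A1)--(A3), with $\mathring\beta_{n,\bm i}=c$ for all $\bm i$.

(i) The limit in Theorem \ref{main} is the function $w_\lambda$ on $(0,1)^2$ given, for $x+y\le1$, by
\[
w_\lambda(x,y)=-\min\left\{\frac{1-x-y}{2\sqrt{x(1-x)\,y(1-y)}},\ \frac{\big(\sqrt{xy+\lambda^2(x-y)^2}-\lambda(x+y)\big)_+}{2xy}\right\},
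\]
and elsewhere by $w_\lambda(1-x,1-y)=-w_\lambda(x,y)$. For $\lambda=0$ this is the surface \eqref{w0}. It vanishes identically if and only if $\lambda\ge1/2$.

(ii) If $\lambda>1/2$, then with probability tending to one every coordinate of $\hat{\bm\beta}_n^*$ equals the average of $\hat{\bm\beta}_n$. In the regression example, $\sqrt n(\hat\beta^*_{n,\bm i}-c)\stackrel{d}{\to}N(0,\sigma^2)$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{shape}.}
(i) For $\theta>0$, let $\Phi(\theta)=\max_{\gamma\in\Gamma}\{\ell(\gamma)-\theta|L_\gamma|\}$. This problem is concave, with Euler--Lagrange equation $(\gamma'/\sqrt{1-\gamma'^2})'=\theta$. It is therefore solved by
\begin{equation}\label{hyp}
\gamma(u)=\frac{\sqrt{1+\theta^2u^2}-\sqrt{1+\theta^2}}{\theta}.
\end{equation}
Integration gives $\theta\Phi(\theta)=\frac12\big(\arsinh\theta+\theta\sqrt{1+\theta^2}-\theta^2\big)$. Hence
\[
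(\theta\Phi(\theta))'=2A(\theta),\qquad A(\theta)=\tfrac12\big(\sqrt{1+\theta^2}-\theta\big),
\]
and $A$ decreases from $A(0)=1/2$ to zero.

By symmetry it is enough to consider $t=-\tau<0$. Suppose that the arc of a curve $\gamma$ inside the open square has width $a_1$ and height $a_2$. Put $a=\sqrt{a_1a_2}\le1$. Then $P(\gamma)\ge2a$, and $|L_\gamma|$ is at least the area below the arc within its box. Rescaling the box to the unit square divides $\ell$ by $a$ and area by $a^2$. Therefore
\[
J_{-\tau}(\gamma)\le a\Phi(\tau a)-2\lambda a,
\]
where the right side is zero for $a=0$. The bound is attained by placing the curve \eqref{hyp}, with $\theta=\tau a$, in $[0,a]^2$. In the original coordinates, the region below that curve is
\[
\{(x,y):\ (\tau x+A(\theta))(\tau y+A(\theta))\le\tfrac14\}.
\]
The derivative of the bound in $a$ is $2A(\tau a)-2\lambda$. So the best $a\in[0,1]$ satisfies $A(\tau a)=\max\{A(\tau),\min(\lambda,\frac12)\}$.

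Consequently, a point of $(0,1)^2$ lies in $L_{\gamma_{-\tau}}$ exactly when
\[
(\tau x+A(\tau))(\tau y+A(\tau))\le\tfrac14\qquad\text{and}\qquad(\tau x+\lambda)(\tau y+\lambda)\le\tfrac14 .
\]
Put $q=A(\tau)/\tau$, so that $q(1+q)=1/(4\tau^2)$. The first inequality becomes $xy\le q(1-x-y)$, which means that $x+y<1$ and $\tau\le|w_0(x,y)|$. Solving the second inequality for $\tau$ gives the other term of the minimum. That term is positive exactly when $\lambda<1/2$. For $\lambda=0$ it equals $1/(2\sqrt{xy})$, which is at least the first term.

(ii) Write $\bm x^\circ$ for $\bm x$ minus its average. We claim that, uniformly over lower sets $L$,
\begin{equation}\label{half}
-\bm\xi^\circ(L)\le(\tfrac12+o_P(1))\,b\cut(L).
\end{equation}
Since $\bm\xi^\circ(L)=-\bm\xi^\circ(\I\setminus L)$, reflecting the grid and changing signs lets us assume $|L|\le s/2$. By (A1), \eqref{iso} and \eqref{box} for $B=\I$, we may then replace $\bm\xi^\circ(L)$ by $\bm\psi(L)$.

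The inner arc of the boundary of $L$ spans a box $B$ whose sides add up to $\cut(L)$. Thus $\sqrt{|B|}\le\cut(L)/2$. The set $L\setminus B$ consists of at most two rectangles, each with at most $|L|\le C\cut(L)^2$ nodes. Now \eqref{half} follows from \eqref{box}.

Apply Lemma \ref{sort} with $\delta<\lambda-1/2$, and recall that $|S^*|=|S|$. With probability tending to one,
\[
\bm\xi^\circ(S)+b\{\lambda_n\cut(S)+\omega_n\viol(S)\}>0\qquad\text{for all }S\ne\emptyset,\I .
\]
By Lemma \ref{level}, the set where $\hat{\bm\beta}^*_n$ is at most the average of $\hat{\bm\beta}_n$ is then $\emptyset$ or $\I$. The two vectors have the same sum, because their difference is $D^T\bm\zeta$. Hence $\hat{\bm\beta}^*_n$ is constant and equals that average. The last assertion follows from the central limit theorem. \eop

Without fusion, the limit still splits over the constant regions, as it does on a fixed graph. Each piece is now a copy of one surface.

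\begin{corollary}
Assume (A1)--(A3) with $\lambda=0$ and $h=0$. Let $f$ take distinct constant values on the rectangles of a finite partition of the square. On each rectangle $\Omega$, the limit of $(\hat{\bm\beta}^*_n-\mathring{\bm\beta}_n)/\rho_n$ is $|\Omega|^{-1/2}w_0$, in the coordinates that map $\Omega$ onto the unit square.
\end{corollary}

Indeed, the curves in $\Gamma_c$ agree outside $\Omega$. Rescaling $\Omega$ turns \eqref{J}, up to a constant, into $|\Omega|^{1/2}\ell(\gamma)+t|\Omega|\,|L_\gamma|$.

The scale of the penalties in (A2) cannot be lowered substantially. Suppose that the signal is constant and $\limsup(4\lambda_n+2\omega_n)<1$. Take $K^2$ disjoint squares of side $\lfloor m/K\rfloor$, and let $S$ be the union of the sets attaining $T(B)$ in them. Then $\per(S)\le4Km$ and $\viol(S)\le2Km$. By Lemma \ref{level} and \eqref{box},
\[
\int|w_n|\ge K(1-4\lambda_n-2\omega_n)-o_P(1)\qquad\text{for every fixed }K.
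\]
So the mean absolute error is then of larger order than $\rho_n$.

It remains to check the examples.

\begin{proposition}\label{examples}
Condition (A1) holds in both examples of Section 2.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{examples}.}
We use two known facts. By Koml\'os et al.\ (1976), a sum of $l$ i.i.d.\ centred variables with an exponential moment can be coupled with a centred Gaussian variable of the same variance, so that the difference has sub-exponential norm at most $C\log(2l)$.

Next, the gradient of the potential kernel of $\mathbb Z^2$ gives a unit flow from $\bm j$ to infinity. Its value $g_e(\bm j)$ on an edge $e$ satisfies $|g_e(\bm j)|\le C/(1+\operatorname{dist}(e,\bm j))$ (Lawler and Limic, 2010, Section 4.4). Summing over the edges that leave a set gives
\begin{equation}\label{flow}
\|\bm x\|_*\le\max_e\Big|\sum_{\bm j\in\I}g_e(\bm j)x_{\bm j}\Big|,\qquad
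\sum_{\bm j\in\I}g_e(\bm j)^2\le C\log m,\qquad\sum_{\bm j\in\I}|g_e(\bm j)|\le Cm,
\end{equation}
where $e$ ranges over the at most $4s$ edges touching $\I$. H\"utter and Rigollet (2016) use a similar bound.

In the regression example, let $k=\lceil(\log m)^{3/8}\rceil$. Partition $\I$ into rectangles $Q$ with sides between $k$ and $2k$, and couple the sum of the errors independently in each. With $\bm x=\bm\xi-\bm\psi$, the variables $\bm x(Q)$ are independent and centred, with sub-exponential norms at most $C\log k$.

Let $\bar{\bm x}$ be $\bm x$ averaged over each $Q$. The averages of $g_e$ over the rectangles are $O(1/k)$, and their squares sum to $O(k^{-2}\log m)$. By \eqref{flow} and Bernstein's inequality,
\[
\|\bar{\bm x}\|_*=O_P(k^{-1}\log k\,\log m)=o_P(b).
\]
Within each $Q$, split $\bm x-\bar{\bm x}$ into the deviations from the row means and the deviations of the row means from their average. Sum by parts along rows for the first term and along columns for the second. This bounds $\|\bm x-\bar{\bm x}\|_*$ by the largest absolute value of $O(s)$ partial sums. Each is a linear form in $\bm x$ whose squared coefficients sum to $O(k)$. Applying the sub-Gaussian maximal inequality to $\bm\xi$ and $\bm\psi$ separately gives
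\[
\|\bm x-\bar{\bm x}\|_*=O_P(\sqrt{k\log m})=o_P(b).
\]

In the histogram example, put $r=n/s\ge\log m$. First take a Poisson$(n)$ number of draws, so that the counts are independent Poisson variables with means $r(1+O(\rho_n))$. Coupling each count separately makes the $\xi_{\bm i}-\psi_{\bm i}$ independent and centred, with sub-exponential norms $O(r^{-1/2}\log r+\rho_n)$. By \eqref{flow} and Bernstein's inequality,
\[
\|\bm\xi-\bm\psi\|_*=O_P\big((r^{-1/2}\log r+\rho_n)\log m\big)=o_P(b).
\]
Returning to exactly $n$ draws adds or removes $M=O_P(\sqrt n)$ draws $X_l$, which are i.i.d.\ given $M$. We have $|g_e|\le C$ and $\E|g_e(X_l)|\le C/m$. Chernoff's bound gives $\max_e\sum_l|g_e(X_l)|=O_P(\sqrt r+\log m)$. So $\bm\xi$ changes by $O_P(1+r^{-1/2}\log m)=o_P(b)$ in the norm $\|\cdot\|_*$. \eop

\section{Conclusions}

We found the first-order limit of the nearly-isotonic graph fused lasso over constant regions of a growing bimonotone grid, when the nearly-isotonic penalty is large. The leading error is a deterministic surface, which is the same for all sub-Gaussian error laws and for nearly uniform histograms. For a constant signal the surface is explicit, and the critical fusion penalty is $\frac12\sigma_n\kappa(\log m)^{3/4}$.

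We have no closed form for $\kappa$, and the convergence should be expected to be slow. By Theorem \ref{const}, $b$ may be replaced throughout by $\mu(m,m)/m$, which can be computed by simulation. Our results do not cover a nearly-isotonic penalty of exact order $\sigma_n(\log m)^{3/4}$, the random fluctuations around the surface, or grids of higher dimension.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anevski, D. and Pastukhov, V. (2018) The asymptotic distribution of the isotonic regression estimator over a general countable pre-ordered set. \emph{Electron. J. Stat.}, 12.

Beran, R. and D\"umbgen, L. (2010) Least squares and shrinkage estimation under bimonotonicity constraints. \emph{Stat. Comput.}, 20.

Carolan, C. and Dykstra, R. (1999) Asymptotic behavior of the Grenander estimator at density flat regions. \emph{Canad. J. Statist.}, 27.

Chambolle, A. (2005) Total variation minimization and a class of binary MRF models. In \emph{EMMCVPR 2005}. Springer.

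Chatterjee, S., Guntuboyina, A. and Sen, B. (2018) On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24.

Cheng, X., Otto, F. and Palmieri, M. (2026) Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

Deuschel, J.-D. and Zeitouni, O. (1995) Limiting curves for i.i.d.\ records. \emph{Ann. Probab.}, 23.

Ding, J. and Wirth, M. (2023) Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.}, 172.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019) Isotonic regression in general dimensions. \emph{Ann. Statist.}, 47.

Han, Q. and Zhang, C.-H. (2020) Limit distribution theory for block estimators in multiple isotonic regression. \emph{Ann. Statist.}, 48.

H\"utter, J.-C. and Rigollet, P. (2016) Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}.

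Jankowski, H. K. and Wellner, J. A. (2009) Estimation of a discrete monotone distribution. \emph{Electron. J. Stat.}, 3.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1976) An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34.

Lawler, G. F. and Limic, V. (2010) \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

Leighton, T. and Shor, P. (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9.

Minami, K. (2020) Estimating piecewise monotone signals. \emph{Electron. J. Stat.}, 14.

Otto, F., Palmieri, M. and Wagner, C. (2025) On minimizing curves in a Brownian potential. arXiv:2503.12471.

Pastukhov, V. (2022) Fused lasso nearly isotonic signal approximation in general dimensions. arXiv:2210.09519.

Pastukhov, V. (2025) Asymptotic distribution of constrained nearly-isotonic graph fused lasso. arXiv:2511.14354.

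Rhee, W. T. and Talagrand, M. (1988) Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.}, 307.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988) \emph{Order Restricted Statistical Inference}. Wiley.

Rudin, L. I., Osher, S. and Fatemi, E. (1992) Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60.

Shor, P. W. (1986) The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6.

Tibshirani, R. J., Hoefling, H. and Tibshirani, R. (2011) Nearly-isotonic regression. \emph{Technometrics}, 53.

Zhang, T. (2026) Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
\par}

\end{document}
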